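# Finding Options for Fast Planning: The Approximation Threshold Is $n/\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Jinnai et al. (2019) asked for the fewest point options that make value iteration converge within a given number of passes. For stochastic MDPs with $n$ states, they placed the best polynomial-time approximation ratio between $2^{\log^{1-\delta} n}$ and $O(n)$. We determine its order. For goal-directed MDPs with a pessimistic initial value function, ratio $O(n/\log n)$ is achievable in polynomial time. Ratio $o(n/\log n)$ is not, unless W[1] has randomized fixed-parameter algorithms. The same threshold governs the problem of minimizing the number of passes under a budget of options. For a fixed discount below one, enlarging the budget by a factor $O(n/\log n)$ lets a polynomial-time algorithm match the optimal number of passes. With a factor $o(n/\log n)$, under the same assumption, no such algorithm comes within any fixed power of $n$.

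## 1 Introduction

Value iteration (VI) solves a Markov decision process (MDP) by moving value information across one transition per pass. An option (Sutton et al., 1999) moves it across many transitions at once, so a few well-placed options can shorten planning considerably. The difficulty is deciding where to place them.

Jinnai et al. (2019) made this precise as the problem MOMI: find the fewest point options with which VI converges in at most $\ell$ passes. For deterministic goal-directed MDPs they gave matching logarithmic bounds on the approximation ratio. For stochastic MDPs they gave an $O(n)$-approximation, and ruled out ratio $2^{\log^{1-\delta} n}$ for every $\delta>0$ unless NP has quasi-polynomial algorithms. We know of no published improvement of either stochastic bound.

This paper improves both, and the new bounds meet. Throughout, $n$ is the number of states. For goal-directed MDPs with a pessimistic initial value function, such as $V_0=0$, we show that MOMI:

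1. has a polynomial-time $O(n/\log n)$-approximation (Theorem 4);
2. has no polynomial-time $o(n/\log n)$-approximation, unless W[1] has randomized fixed-parameter algorithms (Theorem 1);
3. does have a polynomial-time $o(n/\log n)$-approximation if $\mathrm{FPT}=\mathrm{W[P]}$ (Proposition 1).

The second statement is the main result. It excludes every ratio $n^{1-\delta}$, and also ratios as weak as $n/(\log n\cdot\log\log n)$. Its hypothesis differs from that of Jinnai et al. and is stronger than $\mathrm P\neq\mathrm{NP}$. The third statement shows that some parameterized hypothesis is unavoidable, because the lower bound itself implies $\mathrm{FPT}\ne\mathrm{W[P]}$.

We also treat MIMO, in which the number of options is fixed and the number of passes is minimized. There, $n/\log n$ is the factor by which the budget must grow before the problem becomes tractable (Theorems 3 and 5).

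## 2 Background

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Markov Decision Processes and Planning

An MDP consists of a set $\mathcal S$ of $n$ states, a finite action set $\mathcal A$, nonnegative rewards $R(s,a)$, transition probabilities $T(s,a,s')$, and a discount $\gamma\in(0,1]$. All numbers are rational and are given explicitly. We write $V^*$ for the optimal value function and $\mathcal T$ for the Bellman operator:
$$(\mathcal TV)(s)=\max_{a\in\mathcal A}\Big(R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s')\Big).$$
VI starts from a given function $V_0$. We make two assumptions.

- **(A1) Goal-directedness.** $V^*$ is finite, there is an absorbing state $g$ with zero reward, and some optimal stationary policy $\pi^*$ reaches $g$ from every state with probability one.
- **(A2) Pessimism.** $V_0\le V^*$ and $V_0(g)=0$.

The algorithms of Jinnai et al. also assume (A1). Assumption (A2) holds for $V_0=0$. Our hard instances satisfy both, so the lower bounds apply to the unrestricted problems as well.

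### 2.2 Options and Value Iteration

**Definition 1 (Point option).** A point option has one initiation state, one termination state, and a policy that it follows from the first until it reaches the second.

The *backup* of a function $V$ through an option is the expected discounted reward collected by the option, plus the expected discounted value of $V$ at termination. Given a set $\mathcal O$ of options, $V^{\mathcal O}_{b+1}(s)$ is the maximum of $(\mathcal TV^{\mathcal O}_b)(s)$ and the backups of $V_b^{\mathcal O}$ through the options of $\mathcal O$ that start at $s$.

**Definition 2 (Number of passes).** For an accuracy $\epsilon>0$, $L(\mathcal O)$ is the least $b$ such that $\|V^*-V^{\mathcal O}_{b'}\|_\infty<\epsilon$ for all $b'\ge b$.

For $s\neq g$, let $o_s$ be the point option that follows $\pi^*$ from $s$ to $g$. For $B\subseteq\mathcal S\setminus\{g\}$, put $\mathcal O_B=\{o_s:s\in B\}$ and $V_b^B=V_b^{\mathcal O_B}$. Jinnai et al. observed that options may be taken to end at the goal. We use the following form of that observation, proved in Appendix B.

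**Lemma 1.** *Assume (A1) and (A2). For all $b\geq0$:*

1. *$V^B_{b+1}(s)=V^*(s)$ if $s\in B$, and $V^B_{b+1}(s)=(\mathcal TV^B_b)(s)$ otherwise.*
2. *If $\mathcal O$ is a set of point options whose initiation states lie in $B\cup\{g\}$, then $V^{\mathcal O}_b\le V^B_b\le V^*$. Hence $L(\mathcal O_B)\le L(\mathcal O)$.*
3. *$\|V^*-V^B_{b+1}\|_\infty\le\gamma\|V^*-V^B_b\|_\infty$.*

### 2.3 Parameterized Complexity

Let $\omega(G)$ be the clique number of a graph $G$. The W[1]-complete problem $k$-Clique asks whether $\omega(G)\ge k$. A fixed-parameter (FPT) algorithm runs in time $f(k)|G|^{O(1)}$ for a computable function $f$. Our hypothesis is the randomized form of $\mathrm{FPT}\neq\mathrm{W[1]}$.

**Hypothesis W.** $k$-Clique has no bounded-error randomized FPT algorithm.

As is usual in this area (Flum and Grohe, 2006), little-o is effective. A ratio is $o(n/\log n)$ if, for large $n$, it is at most $n/(\psi(n)\log n)$ for some computable, nondecreasing, unbounded $\psi$.

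We use one hardness result from the literature.

**Lemma 2 (Lin, 2021).** *There is an FPT reduction from $k$-Clique to the problem of distinguishing, given $(G,k)$, between $\omega(G)\ge k$ and $\omega(G)\le k/10$.*

## 3 Complexity Results

The following two problems are those of Jinnai et al.

**Definition 3 (MOMI).** The input is an MDP, $V_0$, $\epsilon$, and an integer $\ell\ge1$. The task is to find a smallest set $\mathcal O$ of point options with $L(\mathcal O)\le\ell$.

**Definition 4 (MIMO).** The input is an MDP, $V_0$, $\epsilon$, and a budget $t$. The task is to minimize $L(\mathcal O)$ over sets of at most $t$ point options.

We take $\ell$ to be written in unary, so that $\ell$ passes can be run in polynomial time. With a binary horizon, even predicting the action chosen by VI is EXPTIME-complete (Balaji et al., 2019).

Our main result is the following.

**Theorem 1.** *Fix a rational $\gamma\in(0,1]$. Under Hypothesis W, no polynomial-time algorithm, deterministic or randomized, approximates MOMI within a ratio $o(n/\log n)$. This holds even for instances that satisfy (A1) and have discount $\gamma$, $V_0=0$, rewards in $[0,1]$, and at most $n^3$ actions.*

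It follows from a reduction that separates logarithmically many options from a constant fraction of all states.

**Theorem 2.** *Fix a rational $\gamma\in(0,1]$. There are a computable integer-valued function $C=C(k)$ and a randomized FPT algorithm with the following behavior. Given a graph $G$ and $k\ge10$, the algorithm outputs an MDP of the kind described in Theorem 1, with $n\ge|V(G)|$ states, and integers $t,\ell\le C\log n$, such that:*

1. *If $\omega(G)\ge k$, then some set $\mathcal O$ of at most $t$ point options has $V_b^{\mathcal O}=V^*$ for all $b\ge\ell$.*
2. *If $\omega(G)\le k/10$, then with probability at least $8/9$, every set $\mathcal O$ of at most $n/C$ point options has $\|V^*-V^{\mathcal O}_b\|_\infty\ge C^{-b}$ for all $b\ge0$.*

The proof is in Appendix A. In outline, the MDP simulates a process on *tokens*, each consisting of a counter and $k$ short symbols. In this outline, "constant" means depending only on $k$.

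- **Filtering.** A vertex of $G$ is represented by a random set of symbols of constant size. A $k$-clique is represented by the product of $k$ such sets, and hence by a constant number of tokens. A filter preserves this product. If $G$ has no large clique, the filter deletes almost all of any token set of size up to a constant fraction of $n$.
- **Doubling.** Every token that passes the filter is duplicated by extending its counter, and the process repeats. The tokens of a clique therefore multiply. Without a clique, the filter outweighs the doubling.
- **Storage.** There are far more tokens than states, so each token is stored in $\Theta(\log n)$ random states. This is the only step that loses more than a constant factor.

**Proof of Theorem 1.** Suppose an algorithm achieves ratio $n/(\psi(n)\log n)$ with probability at least $2/3$. We solve the gap problem of Lemma 2. Instances with $k<10$ are solved by exhaustive search.

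Otherwise, add isolated vertices to $G$ until $\psi(|V(G)|)\ge C^2$ and the ratio guarantee applies. The number of added vertices is bounded by a computable function of $k$. Apply Theorem 2, set $\epsilon=C^{-\ell}$, and run the algorithm. Let $B$ be the set of non-goal initiation states in its output. Accept if $|B|\le n/C$ and $\|V^*-V^B_\ell\|_\infty<\epsilon$.

If $\omega(G)\ge k$, the optimum is at most $C\log n$. With probability at least $2/3$, the algorithm then returns a feasible set of at most $Cn/\psi(n)\le n/C$ options, and we accept by Lemma 1(2). If $\omega(G)\le k/10$, we accept with probability at most $1/9$. This is a randomized FPT algorithm, so Lemma 2 contradicts Hypothesis W. ∎

If the little-o is not effective, the same proof gives a single exponent $c$ such that, for each fixed $k$, $k$-Clique is decidable in randomized time $O(|G|^c)$.

### 3.1 Extensions to MIMO and to Other Option Sets

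An *$(\alpha,\beta)$-approximation* for MIMO returns at most $\alpha t$ options, with a number of passes at most $\beta$ times the optimum for budget $t$.

**Theorem 3.** *Fix a rational $\gamma\in(0,1]$ and an integer $a\ge1$. Under Hypothesis W, MIMO has no polynomial-time $(o(n/\log n),\,n^a)$-approximation, even on the class of MDPs in Theorem 1.*

**Proof.** Repeat the preceding proof with budget $t$, with $b=n^a\ell$, and with $\epsilon=C^{-b}$. This $\epsilon$ has $O(n^a\ell\log C)$ bits. Accept if $|B|\le n/C$ and $\|V^*-V^B_b\|_\infty<\epsilon$.

If $\omega(G)\ge k$, the optimum is at most $\ell$. A successful run therefore returns at most $n/C$ options that converge within $b$ passes, and we accept. If $\omega(G)\le k/10$, Theorem 2 bounds the acceptance probability by $1/9$. ∎

Jinnai et al. also define $\mathrm{MOMI}_{gen}$, which selects from a supplied list of options, and $\mathrm{MOMI}_{multi}$, which averages over a distribution of MDPs. Theorem 1 applies to both: supply the $n-1$ options $o_s$ and use a distribution concentrated on one MDP.

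## 4 Approximation Algorithms

The matching upper bounds use a standard technique, which groups the candidates into blocks and searches over unions of blocks (Halldórsson, 2000; Cygan et al., 2009). Lemma 1 supplies the monotonicity that the technique needs. We assume (A1) and (A2). All proofs are in Appendix B.

### 4.1 Block-MOMI

The algorithm takes an integer parameter $r\geq 1$.

1. Compute $V^*$ and $\pi^*$.
2. Split $\mathcal S\setminus\{g\}$ into at most $r$ blocks, each of size at most $\lceil n/r\rceil$.
3. For every union $B$ of blocks, test whether $\|V^*-V_\ell^B\|_\infty<\epsilon$.
4. Return $\mathcal O_B$ for a smallest $B$ that passes.

**Theorem 4.** *Block-MOMI is an $\lceil n/r\rceil$-approximation for MOMI. Its running time is $2^r$ times a polynomial in the input length. In particular, $r=\lceil\log n\rceil$ gives a polynomial-time $O(n/\log n)$-approximation.*

Taking $r$ to be a larger multiple of $\log n$ makes the leading constant as small as desired. So Theorem 1 cannot be strengthened to exclude ratio $cn/\log n$ for any constant $c>0$. A faster search over the blocks would give a better order.

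**Proposition 1.** *If $\mathrm{FPT}=\mathrm{W[P]}$, then MOMI has a polynomial-time $o(n/\log n)$-approximation.*

### 4.2 Block-MIMO

Form the same blocks. Run VI in parallel for all unions of at most $t$ blocks, and return $\mathcal O_B$ for the first union $B$ whose error falls below $\epsilon$.

**Theorem 5.** *For every fixed $\gamma<1$, Block-MIMO with $r=\lceil\log n\rceil$ is a polynomial-time $(O(n/\log n),\,1)$-approximation for MIMO.*

## 5 Related Work

The closest work is that of Jinnai et al. (2019), who reduce from Min-Rep. We keep their idea of using the maximum over actions as an OR and the expectation over successors as an AND. Their hard instances have $\ell=2$, whereas ours have logarithmic $\ell$.

This encoding relates MOMI to the minimum monotone satisfying assignment problem. For that problem, Dinur and Safra (2004) proved hardness $2^{\log^{1-o(1)}n}$. Charikar et al. (2016) obtained hardness $n^{1/2-\delta}$, in the number of variables, from a conjecture on planted dense subgraphs. Chlamtáč et al. (2023) gave algorithms for circuits of bounded depth. Umans (1999) used dispersers to prove polynomial hardness for monotone sets accepted by general circuits.

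Marx (2013) created gaps for monotone circuits by hashing the elements of a solution to short names. Guruswami et al. (2026) showed that his reduction excludes $n^{o(1)}$-approximation in FPT time. Our short symbols are in the same spirit. Checking tuples one or two coordinates at a time resembles the direct-product arguments of Barto and Kozik (2022) and Guruswami et al. (2024). Our analysis along axis-parallel lines was suggested by line percolation (Balister et al., 2014).

The expansion of random bipartite graphs and its use for unique decoding are standard (Sipser and Spielman, 1996). Storing a set in overlapping random cells goes back to Bloom (1970), and Buhrman et al. (2002) analyzed such storage through expansion. Our contribution is to combine these tools into a cycle of filtering and doubling that loses only one logarithmic factor, although a solution may place an option on any internal state of the construction.

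## 6 Conclusions

Under Hypothesis W, the polynomial-time approximation threshold for MOMI on goal-directed stochastic MDPs with pessimistic initialization is $n/\log n$. For deterministic MDPs it is $\log n$ (Jinnai et al., 2019). In the worst case, then, no efficient method of option discovery improves in order on exhaustive search over logarithmically many arbitrary blocks of states.

Two questions remain. Our reduction is randomized, and explicit maps satisfying Lemma 3 below would allow the plain hypothesis $\mathrm{FPT}\ne\mathrm{W[1]}$. Our hard MDPs also have polynomially many actions, and we do not know the threshold when the number of actions is bounded.

## Appendix A: Inapproximability of MOMI

This appendix proves Theorem 2.

### A.1 Two Counting Tools

Fix $0<\eta\le1/6$ and a map $h:X\times[d]\to Y$. A set $Z\subseteq Y$ *covers* $x\in X$ if $h(x,e)\in Z$ for at least $(1-\eta)d$ indices $e$.

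**Lemma 3.** *Let $0<\theta<1$ satisfy $d\le\theta|Y|$ and $|X|(2\theta^\eta)^d\le1/20$. If $h$ is uniformly random, then with probability at least $18/19$, every $Z\subseteq Y$ with $|Z|\le\theta|Y|/4$ covers at most $(1+3\eta)|Z|/d$ elements.*

**Proof.** Fix $s$ elements of $X$, where $ds\le\theta|Y|$, and reveal their $ds$ values one at a time. Each value repeats an earlier one with conditional probability at most $\theta$. So more than $\eta ds$ repeats occur with probability at most $2^{ds}\theta^{\eta ds}$. A union bound over all such sets gives total failure probability at most
$$\sum_{s\ge1}\big(|X|(2\theta^\eta)^d\big)^s\le\frac1{19}.$$
Assume that no failure occurs. Then any $s\le\theta|Y|/d$ elements have at least $(1-\eta)ds$ distinct values.

If these $s$ elements are all covered by $Z$, they have at most $|Z|+\eta ds$ distinct values. Hence
$$(1-2\eta)ds\le|Z|.\tag{1}$$
For $s_0=\lfloor\theta|Y|/d\rfloor\ge\theta|Y|/(2d)$, inequality (1) would contradict $|Z|\le\theta|Y|/4$. So $Z$ covers fewer than $s_0$ elements, and (1) applies to the set of all of them. Finally, $1/(1-2\eta)\le1+3\eta$. ∎

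**Lemma 4 (Shearer's inequality; Chung et al., 1986).** *Let $S$ be a finite set of tuples, and let $p_1,\dots,p_m$ be coordinate projections such that every coordinate is kept by at least $j$ of them. Then $|S|^j\le\prod_{i=1}^m|p_i(S)|$.*

### A.2 Tokens and Rules

Define the constants
$$\eta=\frac1{100k^2},\qquad D=\frac{4k}{\eta},\qquad P=\binom k2,\qquad\theta_2=2^{-2/\eta}.$$
Add isolated vertices to $G$ so that its number $N$ of vertices is a power of $2^k$ and exceeds a sufficiently large computable function of $k$. Since $k\ge10$, this preserves both cases of the theorem. Put
$$q=N^{5/k},\qquad w=N^4,\qquad K=\tfrac14q^{0.9},\qquad d=\lceil\log(20N^9)\rceil .$$
We take $N$ large enough that $d\geq1/\eta$.

A *token* is a tuple $x=(c,x_1,\dots,x_k)$ in $\mathcal X=\mathbb Z_w\times[q]^k$. We call $c$ its *counter* and the $x_i$ its *symbols*. There are $N^9$ tokens.

Choose two uniformly random maps
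$$h_1:V(G)\times[D]\to[q],\qquad h_2:\mathcal X\times[d]\to\mathbb Z_w .$$
For a vertex $u$, and for a token $x$ with counter $c$, set
$$\Gamma(u)=\{h_1(u,e):e\in[D]\},\qquad H(x)=\{h_2(x,e):e\in[d]\}\cup\{c\}.$$
Write $H(S)=\bigcup_{x\in S}H(x)$. For $Z\subseteq\mathbb Z_w$, let $\operatorname{cov}(Z)$ be the set of tokens that $Z$ covers under $h_2$. For every $S\subseteq\mathcal X$,
$$|H(S)|\le(1+\eta)d|S|\qquad\text{and}\qquad S\subseteq\operatorname{cov}(H(S)).\tag{2}$$

Lemma 3 applies to $h_1$ with $\theta_1=q^{-0.1}$, because $N(2\theta_1^\eta)^D=2^D/N\le1/20$ and $D\le q^{0.9}$ for large $N$. It applies to $h_2$ with $\theta_2$, because $N^9(2\theta_2^\eta)^d=N^92^{-d}\le1/20$ and $d\le\theta_2w$ for large $N$. So with probability at least $17/19>8/9$, both of the following hold.

- **(E1)** Under $h_1$, every $Z\subseteq[q]$ with $|Z|\le K$ covers at most $(1+3\eta)|Z|/D$ vertices.
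- **(E2)** Every $Z\subseteq\mathbb Z_w$ with $|Z|\le\theta_2w/4$ has $|\operatorname{cov}(Z)|\le(1+3\eta)|Z|/d$.

A *rule* has a stage in $\{0,\dots,P\}$, a token called its *head*, and a nonempty set of at most $D^2$ tokens called its *body*. Number the pairs $i<j$ in $[k]$ by $1,\dots,P$.

- **Filtering rules.** Let $\tau\geq1$ be the number of the pair $(i,j)$. Take any token $x$ and any ordered pair $(u,v)$ of adjacent vertices with $x_i\in\Gamma(u)$ and $x_j\in\Gamma(v)$. These define a stage-$\tau$ rule with head $x$. Its body consists of all tokens obtained from $x$ by replacing $(x_i,x_j)$ with an element of $\Gamma(u)\times\Gamma(v)$.
- **Doubling rules.** For every token $x=(c,x_1,\dots,x_k)$ there are two stage-0 rules with body $\{x\}$. Their heads are $(2c,x_1,\dots,x_k)$ and $(2c+1,x_1,\dots,x_k)$, with counters taken modulo $w$.

Let $F_\tau(S)$ be the set of heads of stage-$\tau$ rules whose bodies lie in $S$. Every $F_\tau$ is monotone. We have $|F_0(S)|\le2|S|$. For $\tau\ge1$ we have $F_\tau(S)\subseteq S$, since the head of a filtering rule belongs to its body.

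The next lemma says that, without a large clique, few tokens pass all the filters.

**Lemma 5.** *Suppose that $\omega(G)\le k/10$ and (E1) holds. Then every $S\subseteq\mathcal X$ with $|S|\le w$ satisfies*
$$\Big|\bigcap_{\tau=1}^PF_\tau(S)\Big|\le4k\eta|S|.$$

**Proof.** We may assume that $S$ is nonempty. An *$i$-line* is a set of $q$ tokens that agree everywhere except in symbol $i$. For such a line, let $Q\subseteq[q]$ be the set of $i$th symbols of its tokens that belong to $S$. Call the line *crowded* if $|Q|>K$.

On an uncrowded line, call a token $x\in S$ *ambiguous* if $x_i\in\Gamma(u)\cap\Gamma(u')$ for two distinct vertices $u,u'$ with $\Gamma(u),\Gamma(u')\subseteq Q$.

*Step 1: few tokens are ambiguous.* Fix an uncrowded line. Let $U=\{u:\Gamma(u)\subseteq Q\}$ and $Z=\bigcup_{u\in U}\Gamma(u)\subseteq Q$. The set $Z$ covers every vertex in $U$, so (E1) gives $D|U|\le(1+3\eta)|Z|$. The number of symbols lying in at least two of the sets $\Gamma(u)$, $u\in U$, is therefore at most
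$$\sum_{u\in U}|\Gamma(u)|-|Z|\le D|U|-|Z|\le3\eta|Q|.$$
For each $i$, the $i$-lines partition $\mathcal X$. Hence at most $3k\eta|S|$ tokens are ambiguous on some uncrowded line.

*Step 2: every other surviving token lies on many crowded lines.* Let $x\in\bigcap_{\tau\geq1} F_\tau(S)$ be ambiguous on no uncrowded line. Let $I'$ be the set of $i$ for which the $i$-line through $x$ is uncrowded, and let $Q_i$ be the symbol set of that line. We claim that $|I'|\le k/10$. This is clear if $|I'|\le1$, so assume $|I'|\ge2$.

For $i<j$ in $I'$, some rule for the pair $(i,j)$ has head $x$ and has its body in $S$. This rule supplies adjacent vertices $u,v$ with
$$x_i\in\Gamma(u)\subseteq Q_i,\qquad x_j\in\Gamma(v)\subseteq Q_j.$$
Since $x$ is not ambiguous, the first condition determines $u$ from $i$ alone, and the second determines $v$ from $j$ alone. We obtain one vertex $u_i$ for each $i\in I'$, and these vertices are pairwise adjacent. Thus $|I'|\le\omega(G)\le k/10$.

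It follows that $x$ lies on crowded lines in at least $m=\lceil0.9k\rceil$ directions.

*Step 3: few tokens lie on many crowded lines.* For $I\subseteq[k]$ with $|I|=m$, let $S_I$ be the set of tokens of $S$ whose $i$-line is crowded for every $i\in I$. There are at most $|S|/K$ crowded $i$-lines. So for $i\in I$, deleting symbol $i$ projects $S_I$ onto a set of size at most $|S|/K$. Every coordinate, including the counter, is kept by at least $m-1$ of these $m$ projections. Lemma 4 gives $|S_I|^{m-1}\le(|S|/K)^m$, and therefore
$$\Big(\frac{|S_I|}{|S|}\Big)^{m-1}\le\frac{|S|}{K^m}\le\frac{4^kN^4}{q^{0.81k}}=4^kN^{-0.05}.$$
For large $N$ this implies $|S_I|\le2^{-k}\eta|S|$. The sets $S_I$ together then contain at most $\eta|S|$ tokens.

The intersection thus has at most $(3k+1)\eta|S|\le4k\eta|S|$ tokens. ∎

### A.3 The MDP

Layer indices are taken modulo $P+1$.

- **State space.** There is an absorbing goal $g$. There is also a state $(\tau,z)$ for each layer $\tau\in\{0,\dots,P\}$ and each $z\in\mathbb Z_w$. Thus $n=(P+1)w+1$.
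- **Actions and transitions.** There is one action for each rule. A stage-$\tau$ rule with head $x$ *applies* at the states $(\tau,z)$ with $z\in H(x)$. From a non-goal state, every action moves to $g$ with probability $1/2$. With the remaining probability it does the following.
  - If the rule does not apply, it stays in place.
  - If the rule applies, it picks a uniform token $y$ from the body and a uniform $e\in[d]$, and moves to $(\tau-1,h_2(y,e))$.
- **Reward.** Every action earns $1-\gamma/2$ at a non-goal state and $0$ at $g$.

Each stage has at most $N^{11}$ rules, so there are at most $(P+1)N^{11}\le n^3$ actions. The MDP can be written down in FPT time. Every policy reaches $g$ with probability one and has value $1$ at every non-goal state. Hence (A1) holds, and (A2) holds with $V_0=0$.

For $B\subseteq\mathcal S\setminus\{g\}$ and $s\ne g$, let $E_b(s)=1-V_b^B(s)\ge0$ be the error at $s$. By Lemma 1(1), $E_0=1$ and
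$$E_{b+1}(s)=\begin{cases}0,&s\in B,\\[2pt]\gamma\min_a\sum_{s'\ne g}T(s,a,s')E_b(s'),&s\notin B.\end{cases}\tag{3}$$
Finally, set
$$t=D^k(d+1),\qquad\ell=(P+1)(\log w+1),\qquad\mu=\frac{\theta_2w}{12},\qquad\kappa=\frac{\eta}{2D^2}.$$

### A.4 A Clique Gives a Small Option Set

**Lemma 6.** *If $\omega(G)\ge k$, then for every choice of $h_1$ and $h_2$ there is a set $B$ with $|B|\le t$ and $E_b=0$ for all $b\ge\ell$.*

**Proof.** Let $u_1,\dots,u_k$ be a clique and put $\Pi=\Gamma(u_1)\times\dots\times\Gamma(u_k)$. Take
$$B=\{(0,z):z\in H(\{0\}\times\Pi)\}.$$
Then $|B|\le D^k(d+1)=t$.

Call a token $x$ *settled* in layer $\tau$ at time $b$ if $E_{b'}(\tau,z)=0$ for all $z\in H(x)$ and all $b'\ge b$. By (3), if the body of a stage-$\tau$ rule is settled in layer $\tau-1$ at time $b$, then its head is settled in layer $\tau$ at time $b+1$.

For $0\le j\le\log w$, let $\Pi_j=\{0,\dots,2^j-1\}\times\Pi$. The edges of the clique show that $F_\tau(\Pi_j)=\Pi_j$ for every $\tau\ge1$. Also, $F_0(\Pi_j)=\Pi_{j+1}$ for $j<\log w$. The set $\Pi_0$ is settled in layer $0$ at time $1$. By induction, $\Pi_j$ is settled in layer $\tau$ at time $1+j(P+1)+\tau$.

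So at time $\ell$ the set $\mathbb Z_w\times\Pi$ is settled in every layer. Since $H(x)$ contains the counter of $x$, every state has zero error from then on. ∎

### A.5 Without a Clique, Linearly Many Options Are Needed

**Lemma 7.** *Suppose that $\omega(G)\le k/10$ and that (E1) and (E2) hold. If $|B|\le\eta\mu$, then $\max_sE_b(s)\ge(\gamma\kappa)^b$ for every $b\ge0$.*

**Proof.** We construct a nonempty set $W$ of non-goal states, disjoint from $B$, such that every action taken in $W$ stays in $W$ with probability at least $\kappa$.

Let $B_\tau=\{z:(\tau,z)\in B\}$ and $\sigma=\mu/d$. Given $Z_0\subseteq\mathbb Z_w$, put $S_0=\operatorname{cov}(Z_0)$ and define, for $\tau=1,\dots,P$,
$$Z_\tau=B_\tau\cup H(F_\tau(S_{\tau-1})),\qquad S_\tau=\operatorname{cov}(Z_\tau),\qquad J_\tau=S_\tau\setminus F_\tau(S_{\tau-1}).$$
Thus $J_\tau$ consists of the tokens that appear in layer $\tau$ without having passed its filter. Close the cycle by setting
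$$\Psi(Z_0)=B_0\cup H(F_0(S_P)).$$

*Step 1: if $|Z_0|\le\mu$, then $|Z_\tau|\le3\mu$ and $|J_\tau|\le10\eta\sigma$ for $1\leq\tau\leq P$.* Property (E2) applies to all sets of size at most $3\mu$. In particular, $|S_0|\le(1+3\eta)\sigma$.

Assume the claim for all indices below $\tau$. Filters only delete tokens, so $S_{\tau-1}\subseteq S_0\cup J_1\cup\dots\cup J_{\tau-1}$. Hence
$$\varphi:=|F_\tau(S_{\tau-1})|\le|S_{\tau-1}|\le(1+3\eta+10P\eta)\sigma\le2\sigma .$$
By (2), $|Z_\tau|\le\eta\mu+(1+\eta)d\varphi\le3\mu$, and $F_\tau(S_{\tau-1})\subseteq S_\tau$. Now (E2) gives
$$|J_\tau|=|S_\tau|-\varphi\le(1+3\eta)\big(\eta\sigma+(1+\eta)\varphi\big)-\varphi\le(9\eta+9\eta^2)\sigma\le10\eta\sigma .$$

*Step 2: if $|Z_0|\le\mu$, then $|\Psi(Z_0)|\le\mu$.* Let $S=S_0\cup J_1\cup\dots\cup J_P$. This set contains every $S_\tau$, and Step 1 gives $|S|\le2\sigma\le w$.

Suppose $x\in S_P$ lies in no $J_\tau$. Whenever $x\in S_\tau$ with $\tau\ge1$, it follows that $x\in F_\tau(S_{\tau-1})\subseteq S_{\tau-1}$. By downward induction and monotonicity, $x\in F_\tau(S)$ for every $\tau\ge1$. Lemma 5 and Step 1 now give
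$$|S_P|\le4k\eta\cdot2\sigma+10P\eta\sigma\le(8k+5k^2)\eta\sigma\le\frac{\sigma}{10}.$$
Therefore $|F_0(S_P)|\le\sigma/5$, and (2) yields $|\Psi(Z_0)|\le\eta\mu+(1+\eta)\mu/5\le\mu$.

*Step 3: the set $W$.* The map $\Psi$ is monotone. So the sequence $\emptyset,\Psi(\emptyset),\Psi(\Psi(\emptyset)),\dots$ increases to a fixed point $Z_0$, and Step 2 gives $|Z_0|\le\mu$. For the sets built from this fixed point,
$$Z_\tau=B_\tau\cup H\big(F_\tau(\operatorname{cov}(Z_{\tau-1}))\big)\tag{4}$$
holds in every layer, including layer $0$. Define
$$W=\{(\tau,z):z\notin Z_\tau\}.$$
This set is disjoint from $B$, and it is nonempty because $\mu<w$.

Consider any action at a state $(\tau,z)\in W$. If its rule does not apply there, it stays in $W$ with probability $1/2\ge\kappa$. Otherwise, its head $x$ satisfies $z\in H(x)$. Since $z\notin Z_\tau$, equation (4) shows that $x\notin F_\tau(\operatorname{cov}(Z_{\tau-1}))$. So some token $y$ in the body is not covered by $Z_{\tau-1}$, which means that $h_2(y,e)\notin Z_{\tau-1}$ for more than $\eta d$ indices $e$. The action therefore moves into $W$ with probability at least $\frac12\cdot D^{-2}\cdot\eta=\kappa$.

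By (3), $\min_WE_{b+1}\ge\gamma\kappa\min_WE_b$. The lemma follows from $E_0=1$. ∎

**Proof of Theorem 2.** Both $d$ and $\log w$ are $O(\log n)$, and $n\le(P+2)w$. So we can compute from $k$ an integer $C$ such that
$$t,\ell\le C\log n,\qquad n/C\le\eta\mu,\qquad 1/C\le\gamma\kappa.$$
Part 1 is Lemma 6 with $\mathcal O=\mathcal O_B$.

For part 2, properties (E1) and (E2) hold with probability at least $8/9$. Assume that they do. Let $\mathcal O$ be any set of at most $n/C$ point options, with arbitrary policies and termination states, and let $B$ be the set of their non-goal initiation states. Then $|B|\le\eta\mu$. Lemma 1(2) and Lemma 7 give
$$\|V^*-V^{\mathcal O}_b\|_\infty\ge\|V^*-V_b^B\|_\infty\ge(\gamma\kappa)^b\ge C^{-b}.\qquad∎$$

## Appendix B: Analysis of the Algorithms

**Proof of Lemma 1.** Backups through actions and options are monotone in the value function. The backup of $V^*$ through an action or option at $s$ is at most $V^*(s)$, because executing it and then following $\pi^*$ is one possible way to act. So (A2) and induction give $V_b^{\mathcal O}\le V^*$ for every $\mathcal O$.

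The primitive actions at $g$ then keep $V_b^{\mathcal O}(g)=0$. Hence the backup through $o_s$ always equals $V^*(s)$, which proves part 1.

Part 2 follows by induction on $b$. For $b\geq1$, we have $V_b^B=V^*$ on $B\cup\{g\}$. At every other state, both sequences are updated by the monotone operator $\mathcal T$.

Part 3 follows from part 1, from $\mathcal TV^*=V^*$, and from $\|\mathcal TV-\mathcal TV'\|_\infty\le\gamma\|V-V'\|_\infty$. ∎

**Proof of Theorem 4.** Since rewards are nonnegative, $V^*$ is the least nonnegative solution of $V\ge\mathcal TV$ and can be found by linear programming (Puterman, 1994).

To find $\pi^*$, keep only the actions that attain the maximum in $\mathcal TV^*$. By (A1), $g$ is reachable from every state in the transition graph of these actions. At each non-goal state, choose one of them that reduces the graph distance to $g$ with positive probability. The resulting policy reaches $g$ with probability one and uses only maximizing actions, so it is optimal.

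Each of the at most $2^r$ tests runs $\ell$ passes on rational numbers of polynomial length. By Lemma 1(3), $B$ passes exactly when $L(\mathcal O_B)\le\ell$. The union of all blocks passes, because $\ell\ge1$.

Let $\mathcal O^*$ be an optimal solution, and let $B$ be the union of the blocks that contain its initiation states. Then $|B|\le|\mathcal O^*|\lceil n/r\rceil$, and $B$ passes by Lemma 1(2). The set returned is no larger. ∎

**Proof of Proposition 1.** A parameterized problem is in W[P] if it can be decided in FPT time with $f(k)\log|I|$ nondeterministic bits, where $I$ is the input and $f$ is computable (Flum and Grohe, 2006).

Use $r=k\lceil\log n\rceil$ blocks, with $k$ as the parameter. Consider the question of whether a given partial selection of blocks extends to a union of at most a given size that passes the test in Block-MOMI. This question is in W[P].

If $\mathrm{FPT}=\mathrm{W[P]}$, polynomially many such queries find a smallest passing union in time $f'(k)|I|^{O(1)}$, for some computable $f'$. Choose $k=k(n)$ to be nondecreasing, unbounded, computable in time polynomial in $n$, and so slowly growing that $f'(k(n))\le n$ and $k(n)\le\log n$ for large $n$. The running time is then polynomial. By Theorem 4, the ratio is $O\big(n/(k(n)\log n)\big)$. ∎

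**Proof of Theorem 5.** Let $\mathcal O^*$ be optimal for budget $t$. Its non-goal initiation states lie in a union $B$ of at most $t$ blocks, and Lemma 1(2) gives $L(\mathcal O_B)\le L(\mathcal O^*)$. By Lemma 1(3), an error that falls below $\epsilon$ stays below $\epsilon$. So the algorithm returns at most $t\lceil n/r\rceil$ options that converge within $L(\mathcal O^*)$ passes.

The error shrinks by a factor $\gamma$ in every pass, and $\log(\|V^*-V_0\|_\infty/\epsilon)$ is at most polynomial in the input length. For fixed $\gamma<1$, the number of passes is therefore polynomial. There are at most $2^r\le2n$ unions to run. ∎
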